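# How Width and Task Similarity Determine Catastrophic Forgetting — An Exact Law for Random-Feature Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much a network forgets depends jointly on its width and on the similarity of its tasks. Exact results on this interplay mostly concern linear models, where input dimension stands in for width, or infinitely wide networks. We solve the finite-width problem for nonlinear networks with a trained readout. The tasks may be related arbitrarily, their number may grow as a small power of the width, and the width may be any constant factor above the interpolation threshold. We prove that the network has asymptotically the same loss as its infinite-width limit with two modifications: past updates are discounted, and Gaussian noise is added. Both are computed explicitly from the kernel. For pixel permutations of whitened data, the law gives closed forms. With two tasks, widening always helps, and it moves the worst case from fully permuted to partially permuted tasks. On long sequences, widening helps for full permutations but *increases* forgetting for every partial permutation.

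## 1 Introduction

A neural network trained on tasks in sequence loses accuracy on the earlier ones. Experiments show that this loss depends on the width of the network (Mirzadeh et al., 2022) and on the similarity of the tasks (Ramasesh et al., 2021).

Goldfarb et al. (2024) showed that the two effects interact. They computed the worst-case expected forgetting for two linear regression tasks related by a random partial rotation. It peaks at intermediate similarity under heavy overparameterization, and it is monotone near the interpolation threshold. They observed a similar trend when varying the width of networks on permuted images. They left open nonlinear models, longer sequences, other notions of similarity, and the relation between their overparameterization proxy and actual width.

Other results for linear models also vary the input dimension (Lin et al., 2023; Goldfarb & Hand, 2025). Kernel analyses allow nonlinear networks but take the width to infinity (Doan et al., 2021; Karakida & Akaho, 2022). The obstacle at finite width is that all tasks pass through the same random neurons. Successive updates are therefore dependent and cannot be averaged one task at a time.

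We overcome this obstacle for networks with a random hidden layer and a trained readout. The table illustrates one consequence. It gives the limiting forgetting for two permuted tasks with $n$ samples, width $N$ and kernel similarity $\rho$ (see Section 3).

| $N/n$ | $\rho=0$ | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ | $\rho=1$ |
|---|---|---|---|---|---|
| $4/3$ | **4.13** | 3.53 | 2.67 | 1.53 | 0 |
| $4$ | **0.458** | 0.302 | 0.228 | 0.154 | 0 |
| $32$ | 0.034 | 0.047 | **0.070** | 0.045 | 0 |
| $\infty$ | 0 | 0.035 | **0.063** | 0.035 | 0 |

We make three contributions:

- We prove a finite-width law for continual learning, with a non-asymptotic error bound. It determines forgetting and test loss, and assumes no teacher and no model of task similarity.
- We solve the law in closed form for two arbitrary tasks. For true pixel permutations, this proves the dichotomy of Goldfarb et al. in nonlinear networks, with width as the control parameter.
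- We show that on long sequences the effect of width changes sign with task similarity.

## 2 Analysis

### 2.1 Network, Data and Assumptions

Let $\varphi_1,\dots,\varphi_N$ be independent copies of a random function $\varphi$. The network and its kernel are
$$f(x;w)=\frac1{\sqrt N}\sum_{j=1}^N w_j\varphi_j(x),\qquad k(x,x')=\mathbb E\,\varphi(x)\varphi(x').$$
Task $t\in[T]$ consists of $n_t$ deterministic inputs $X_t$ and labels $y_t\in\mathbb R^{n_t}$. We evaluate the network on a set $X_*$ of at most $N$ inputs, such as an earlier task or a test set. Write $K_{ts}=k(X_t,X_s)$ and $K_t=K_{tt}$.

**Assumption 1 (Features).** One of the following holds.

- **(N)** $\varphi(x)=\sigma(u^\top x)$ with $u\sim\mathcal N(0,I)$, where $\sigma$ is Lipschitz and not affine. Inputs have unit norm. For some fixed $\delta\in(0,\frac12]$, any two inputs within the same set $X_t$ or $X_*$ satisfy $|x^\top x'|\le N^{-2\delta}$.
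- **(G)** $\varphi$ is a centered Gaussian process, and the inputs are arbitrary. Here we set $\delta=\frac12$.

Case (N) includes ReLU, and $x$ may be the output of any frozen backbone. The sample size may be any fixed power of the input dimension. Case (G) includes linear networks with a Gaussian first layer. It also includes any linearized architecture trained in a random $N$-dimensional subspace of all its parameters, where $\varphi(x)=u^\top\nabla_\theta\mathrm{net}(x)$.

Neither case restricts the relation *between* tasks. Tasks may overlap, recur or contradict each other.

**Assumption 2 (Overparameterization).** Each $K_t$ is invertible, and $\beta_t\triangleq1-n_t/N\ge\beta_0$ for a fixed $\beta_0>0$.

The total number of samples may be far larger than $N$.

### 2.2 The Learning Scheme and its Dynamics

Start from $w_0=0$. For $t=1,\dots,T$, obtain $w_t$ by running gradient descent on the squared loss of task $t$, from $w_{t-1}$ to convergence. When the task can be fitted, $w_t$ is the projection of $w_{t-1}$ onto its solution space (see Evron et al., 2022). Write $f_t=f(\cdot\,;w_t)$.

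**Definition 3 (Forgetting).** The forgetting of task $s$ is $\|f_T(X_s)-y_s\|^2/n_s$.

At infinite width the scheme becomes sequential kernel interpolation (Doan et al., 2021):
$$f^\infty_t=\sum_{s\le t}k(\cdot,X_s)\,c_s,\qquad c_t\text{ chosen so that }f_t^\infty(X_t)=y_t.\tag{1}$$

### 2.3 Key result: Finite Width Acts as a Discount plus Noise

Task similarity enters through $C_{ts}\triangleq K_t^{-1/2}K_{ts}K_s^{-1/2}$. Its singular values are the cosines of the principal angles between the two tasks in the kernel's feature space.

For a $T\times T$ matrix $Y$, let $\mathcal S(Y)$ be the block matrix with blocks $Y_{ts}C_{ts}$. For a block matrix $H$, let $\mathcal T(H)$ be the $T\times T$ matrix with entries $\operatorname{tr}(H_{ts}C_{st})/N$. Let $\Delta$ have $1$ on its diagonal, $-1$ just below it, and $0$ elsewhere. Let $M$ be the invertible lower triangular solution of
$$M^{-1}=\Delta+\mathcal T\big(\mathcal S(M)^{-1}\big).\tag{2}$$

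**Definition 4 (Discounted kernel learner).** Let $R_{ts}=M_{ts}/\beta_s$. Let $\eta_1,\dots,\eta_T$ be centered, jointly Gaussian functions with $\mathbb E\,\eta_s(x)\eta_t(x')=\Omega_{st}k(x,x')$. Define
$$\tilde f_t=h_t+\eta_t,\qquad h_t=\sum_{s\le t}R_{ts}\,k(\cdot,X_s)\,c_s,\qquad c_t\text{ chosen so that }\tilde f_t(X_t)=y_t.\tag{3}$$
The noise level is determined through the inner product of the kernel's Hilbert space:
$$\Omega_{st}=\tfrac1N\,\mathbb E\langle h_s,h_t\rangle_k.\tag{4}$$

Lemma 11 shows that $M$ and $\Omega\succeq0$ exist and are unique. We have $M_{tt}=\beta_t$, and each further entry of $M$ solves one scalar linear equation. Eq. (4) is linear in $\Omega$. Thus $\tilde f_T$ is a Gaussian process with explicit mean and covariance. Setting $R_{ts}=1$ and $\Omega=0$ recovers Eq. (1).

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. To each $x_i\in X_*$ attach a loss $\ell_i\in C^3(\mathbb R)$. Set $\mu=K_{*T}K_T^{-1}y_T$ and $K_\perp=K_{**}-K_{*T}K_T^{-1}K_{T*}$. Let $\Lambda\in[1,N]$ be an upper bound on all of*
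$$T,\quad \tfrac1Ny_t^\top K_t^{-1}y_t,\quad\|K_\perp\|,\quad\|\ell_i''\|_\infty,\quad\|\ell_i'''\|_\infty,\quad\tfrac1N\textstyle\sum_i\ell_i'(\mu_i)^2 .$$
*For all $\varepsilon,p>0$ and $N\ge N_0(\varepsilon,p,\beta_0,\delta,\sigma)$, with probability at least $1-N^{-p}$,*
$$\bigg|\frac1N\sum_i\ell_i\big(f_T(x_i)\big)-\frac1N\sum_i\mathbb E\,\ell_i\big(\tilde f_T(x_i)\big)\bigg|\le\Lambda^{C_0}N^{-\delta+\varepsilon},$$
*where $C_0$ is an absolute constant.*

Forgetting corresponds to $X_*=X_s$ and the squared loss. In case (N), if the labels and the norms $\|X_t\|$ are bounded and each $n_t$ is proportional to $N$, it is covered with $\Lambda=O(T)$ (Appendix B.1). The error is polynomial in $T$, so it vanishes even when $T$ is a small power of $N$. The theorem also covers the logistic loss and smoothed classification error as evaluation metrics.

**Proof sketch.** All $T$ updates solve one block triangular linear system, to which each neuron contributes an independent term of rank at most $T$. Removing a neuron shows that a fraction $M_{ts}$ of a change to its weight survives tasks $s,\dots,t$. This gives Eq. (2). A second expansion yields Stein's identity for the predictions, and hence Gaussian noise.

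Solving Eq. (2) entry by entry could amplify errors exponentially in $T$. We avoid this by using the positive definite symmetric part of $\Delta$, which makes the whole equation stable. The full proof is in Appendices A and B.

#### 2.3.1 Extremal cases

**Identical inputs ($C_{ts}=I$).** Here $M=\beta_1\Delta^{-1}$, so $R_{ts}=1$ and nothing is discounted.

**Orthogonal tasks ($C_{ts}=0$ for $t\ne s$).** Here $R_{ts}=\beta_{s+1}\cdots\beta_t$. An infinitely wide network never forgets such tasks, while a finite one forgets them geometrically.

#### 2.3.2 The entire two-task law

Write $\hat y_t=K_t^{-1/2}y_t$.

**Corollary 6.** *For $T=2$, let $Q=I-C_{12}C_{21}$ and $\tau=\|C_{21}\|_F^2/N$. The discount is*
$$R\triangleq R_{21}=\frac{\beta_2}{1-\tau}.$$
*With $V=(\hat y_1^\top Q\hat y_1+\Omega_{11}\operatorname{tr}Q)/N$, the noise levels are*
$$\Omega_{11}=\frac{\|\hat y_1\|^2}{N\beta_1},\qquad\Omega_{12}=\frac{RV+\hat y_1^\top C_{12}\hat y_2/N}{1-\tau},\qquad\Omega_{22}=\frac{R^2V+\|\hat y_2\|^2/N}{\beta_2}.$$
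*Up to $N$ times the error in Theorem 5, $\|f_2(X_1)-y_1\|^2$ equals*
$$\big\|K_1^{1/2}(RQ\hat y_1+C_{12}\hat y_2-\hat y_1)\big\|^2+\Omega_{22}\operatorname{tr}(K_1Q)+(R^2\Omega_{11}-2R\Omega_{12})\operatorname{tr}(K_1Q^2).$$

## 3 Networks on Permutation Tasks

We now apply the law to the partial permutation benchmark of Kirkpatrick et al. (2017). We use data with orthonormal rows, which attain the worst case in Goldfarb et al. (2024). Let
$$X=\big[\sqrt{1-\alpha}\,X^{\rm fix},\ \sqrt\alpha\,X^{\rm perm}\big],$$
where each block has $n$ orthonormal rows. The rows of $X^{\rm perm}$ each sum to zero, and its columns have squared norms at most $n^{-c}$ for a fixed $c>0$. Each task applies an independent uniform permutation to the pixels of $X^{\rm perm}$. Thus $\alpha$ is the permuted fraction of the input energy. All tasks share labels $y$ with $\|y\|^2=n$.

Let $\sigma$ be Lipschitz, with mean $0$ and variance $1$ under the standard Gaussian. Let $\kappa(t)=\mathbb E\,\sigma(g)\sigma(g')$ for standard Gaussians $g,g'$ with correlation $t$. The similarity
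$$\rho\triangleq\kappa(1-\alpha)$$
decreases strictly from $1$ to $0$ as $\alpha$ goes from $0$ to $1$.

Let $N\to\infty$ with $n/N\to\gamma\in(0,1)$, and set $\beta=1-\gamma$. The forgetting of the first task after $T$ tasks then converges in probability to a limit $F_T(\rho,\gamma)$ (Appendix C).

**Corollary 7 (Two tasks).** *With $r=\frac{1-\rho^2}{1-\gamma\rho^2}$ and $b=\beta r+\rho-1$,*
$$F_2=b^2+\frac\gamma\beta(1-\rho^2)-\gamma r^2\big(2b+\gamma(1-2\rho)\big).$$

1. *For every $\alpha>0$, forgetting decreases strictly with the width, toward $\rho^2(1-\rho)^2$.*
2. *If $\gamma\ge3/4$, forgetting increases strictly with $\alpha$.*
3. *If $\gamma\le1/16$, forgetting is maximal at some $\alpha\in(0,1)$, and not at either endpoint.*

On long sequences, the relevant parameter is the load $\nu=Tn/N$, the total number of samples per neuron.

**Corollary 8 (Long sequences).** *Fix $\alpha$, and let $\gamma\to0$ with $\gamma T\to\nu\in(0,\infty)$. Then*
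$$F_T\to\begin{cases}(1-e^{-\nu})(2-e^{-\nu})&\text{if }\alpha=1,\\[2pt](1-\rho)^2e^{-2(1-\rho)\nu}&\text{if }\alpha<1.\end{cases}$$

Widening lowers $\nu$. It therefore reduces forgetting under full permutations and increases it for every $\alpha\in(0,1)$.

Under partial permutations, later tasks teach the network to fit $y$ from the shared pixels alone. The remnant of the first task's own update then makes its predictions overshoot. The discount erases this remnant, and a wider network erases it more slowly.

## 4 Discussion

Several works treat continual learning in nonlinear networks. Lee et al. (2021) study online learning with few hidden units and Gaussian inputs. Taheri et al. (2025) bound forgetting for wide networks on XOR clusters. Shan et al. (2024) treat general data by statistical mechanics, and their shared-readout theory takes $n/N\to0$. To our knowledge, Theorem 5 is the first asymptotically exact law for arbitrarily related tasks with width proportional to task size.

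**Comparison to Goldfarb et al. (2024).** For the identity activation and $\gamma\to0$, Corollary 7 returns their limit $\alpha^2(1-\alpha)^2$. Parts 2 and 3 confirm their qualitative picture. However, their proxy is not interchangeable with width. At $\alpha=\frac12$ their forgetting *increases* as the proxy approaches its maximum, whereas part 1 shows that width always helps with two tasks. Their forgetting also stays bounded at the interpolation threshold, whereas ours diverges like $(1-\rho^2)/\beta$.

**Comparison to Lin et al. (2023).** Geometric factors like those in Section 2.3.1 appear in their formulas for independent Gaussian tasks. Eq. (2) gives the replacement for these factors when features are dependent across tasks.

**Single-task theory and techniques.** Precise single-task results for random features include Louart et al. (2018) and Mei & Montanari (2022). Jacot et al. (2020) showed that overparameterized interpolation with Gaussian features is an unbiased version of kernel interpolation. Our discount is a bias that first appears with the second task. Nearly orthogonal data were studied by Wang & Zhu (2023) for $N\gg n$.

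A memory kernel with correlated noise is the usual form of a dynamical mean-field theory (e.g., Bordelon et al., 2024). Our proof combines the classical leave-one-out and Stein methods with a positivity argument of the kind used for matrix Dyson equations (Helton et al., 2007; Ajanki et al., 2019).

### 4.1 Limitations and Future Work

Our features are frozen, so the law does not describe feature learning. Case (N) excludes strongly correlated inputs within a task. We have not optimized $C_0$, and Corollary 8 is an iterated limit.

The overshoot in Corollary 8 increases the squared loss but preserves signs. Finding data on which width has the same effect on classification error is a natural next step, as is training with classification losses.

## A Proof of Theorem 5

### A.1 Notation and three lemmas

Write $Y\prec r$, or $Y=O_\prec(r)$, if there is an absolute constant $C$ such that
$$(\mathbb E\|Y\|^q)^{1/q}\le\Lambda^CN^\varepsilon r$$
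for all $\varepsilon>0$, $q\ge1$ and $N\ge N_0(\varepsilon,q,\beta_0,\delta,\sigma)$. Such bounds can be added, multiplied and averaged. Markov's inequality turns them into bounds of the form in Theorem 5. An event is *overwhelming* if it fails with probability at most $N^{-p}$, for every $p$ and all large $N$.

Let $\operatorname{Re}Y=(Y+Y^\top)/2$. We use the identities
$$\operatorname{Re}(Y^{-1})=Y^{-1}(\operatorname{Re}Y)Y^{-\top}=Y^{-\top}(\operatorname{Re}Y)Y^{-1},$$
and the fact that $\operatorname{Re}Y\succeq\theta I\succ0$ implies $\|Y^{-1}\|\le1/\theta$. Since $\Delta^{-1}$ is the lower triangular matrix of ones,
$$\operatorname{Re}(\Delta^{-1})=\tfrac12(I+\mathbf 1\mathbf 1^\top)\succeq\tfrac12I,\qquad\operatorname{Re}\Delta\succeq\tfrac1{2T^2}I.\tag{5}$$

For a generic neuron, define
$$z_t=K_t^{-1/2}\varphi(X_t),\qquad z_*=\varphi(X_*)-K_{*T}K_T^{-1}\varphi(X_T),\qquad z=(z_1,\dots,z_T,z_*).$$
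Let $D=N^{-1/2}\operatorname{blockdiag}(z_1,\dots,z_T)$, which has $T$ columns. A subscript $j$ refers to neuron $j$, and $Z_t=N^{-1/2}[z_{t,1},\dots,z_{t,N}]$ for $t\in[T]\cup\{*\}$. Then
$$\mathcal S(Y)=N\,\mathbb E[DYD^\top],\qquad\mathcal T(H)=\mathbb E[D^\top HD].$$
Both maps preserve positive semidefiniteness and commute with transposition, and $\mathcal S(I)=I$.

Call a deterministic matrix $M'=(\Delta+\Gamma)^{-1}$ *admissible* if $\operatorname{Re}\Gamma\succeq0$ and $\Gamma\prec1$. Then $\operatorname{Re}M'\succeq M'(\operatorname{Re}\Delta)M'^\top$. By Eq. (5), the matrices $M'$, $M'^{-1}$ and $\mathcal S(M')^{-1}$ are all $\prec1$.

Stack the $\hat y_t$ into $\hat y$, and set $\bar G=\mathcal S(M)^{-1}$ and $\bar a=\bar G\hat y$. In the coordinates $a_s=K_s^{1/2}c_s/\beta_s$, Eq. (3) says that $\hat y-\mathcal S(M)a\sim\mathcal N(0,\mathcal S(\Omega))$. Hence Eq. (4) reads
$$\Omega=M\mathcal T(\bar a\bar a^\top)M^\top+\mathcal A(\Omega),\qquad\mathcal A(Y)\triangleq M\,\mathcal T\big(\bar G\mathcal S(Y)\bar G^\top\big)M^\top.\tag{6}$$

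The following lemmas are proved in Appendix B.

**Lemma 9.** *For deterministic $\|v\|\le1$ and $\|H\|\le1$, we have $v^\top z\prec1$ and $z^\top Hz-\mathbb E z^\top Hz\prec N^{1-\delta}$. For a single block $z_t$ with $t\le T$, no factor of $\Lambda$ is needed.*

**Lemma 10.** *We have $Z_t,Z_*\prec1$. For each $\varepsilon>0$ and $t\le T$, the event $Z_tZ_t^\top\succeq N^{-2\varepsilon}I$ is overwhelming, even after one column is deleted.*

**Lemma 11.**

- *(a) Eq. (2) has a unique invertible lower triangular solution, and it is admissible.*
- *(b) The series $(1-\mathcal A)^{-1}=\sum_k\mathcal A^k$ converges and has norm $\prec1$. In particular, Eq. (6) has a unique solution, and it is positive semidefinite.*
- *(c) If $M'$ is admissible and $M'^{-1}=\Delta+\Xi+\mathcal T(\mathcal S(M')^{-1})$, then $M'-M\prec\|\Xi\|$.*

### A.2 The proof

**Step 1: One linear system.** Work on the overwhelming event of Lemma 10. There, for some vectors $a_t$,
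$$w_t=w_{t-1}+Z_t^\top a_t,\qquad Z_tw_t=\hat y_t,\qquad f_T(X_*)=\mu+o,\quad o\triangleq Z_*w_T.$$
Let $\xi=(a,o)$ and pad $\hat y$ with zeros. Let $\Pi$ be the projection that sets the last block to zero, and let $J=\Pi-I$. Let $A$ be $D$ with the extra block row $N^{-1/2}z_*e_T^\top$. Define $\mathcal S_+,\mathcal T_+$ like $\mathcal S,\mathcal T$, with $A$ in place of $D$.

The history $\omega_j=(w_{1,j},\dots,w_{T,j})$ of neuron $j$ satisfies $\Delta\omega_j=A_j^\top\Pi\xi$. Also $J\xi+\sum_jA_j\omega_j=\hat y$. Thus $\xi=G\hat y$, where $\lambda=0$ in
$$G=\Big(\lambda\Pi+J+\sum_jA_j\Delta^{-1}A_j^\top\Pi\Big)^{-1}=\begin{pmatrix}G_0&0\\ Z_*[Z_1^\top,\dots,Z_T^\top]\,G_0&-I\end{pmatrix}.\tag{7}$$
Here $G_0=(\lambda I+\sum_jD_j\Delta^{-1}D_j^\top)^{-1}$. By Eq. (5),
$$\operatorname{Re}(G_0^{-1})\succeq\lambda I+\tfrac12\operatorname{blockdiag}(Z_tZ_t^\top).$$

From now on take $\lambda=1/N$. By the resolvent identity, this moves $\xi$ by $O_\prec(N^{-1/2})$ on the event above, which is negligible. Now $\|G_0\|\le N$ always holds. Lemma 10 therefore gives $G\prec1$ and $\xi\prec\sqrt N$ on the whole probability space.

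Define $\tilde\xi=(a,\tilde f_T(X_*)-\mu)$ for the discounted learner. Since $\tilde f_T(X_T)=y_T$, Eq. (3) gives $\hat y-(J+\mathcal S_+(M)\Pi)\tilde\xi\sim\mathcal N(0,\mathcal S_+(\Omega))$. Hence $\tilde\xi\sim\mathcal N(\bar\xi,\Sigma)$, where
$$\bar G_+=(J+\mathcal S_+(M)\Pi)^{-1}\prec1,\qquad\bar\xi=\bar G_+\hat y,\qquad\Sigma=\bar G_+\mathcal S_+(\Omega)\bar G_+^\top.$$
It remains to compare $\xi$ with $\tilde\xi$.

**Step 2: Removing a neuron.** A superscript $(j)$ means that the $j$th summand of Eq. (7) is omitted. Let $M_j=(\Delta+D_j^\top G_0^{(j)}D_j)^{-1}$. Since $\operatorname{Re}G_0^{(j)}\succeq0$, we have $\|M_j\|\le2T^2$. The Woodbury identity gives
$$G=G^{(j)}-G^{(j)}A_jM_jA_j^\top\Pi G^{(j)},\qquad\Delta^{-1}A_j^\top\Pi G=M_jA_j^\top\Pi G^{(j)}.\tag{8}$$
Thus $\omega_j\triangleq\Delta^{-1}A_j^\top\Pi\xi=M_jD_j^\top a^{(j)}$ and $\xi-\xi^{(j)}=-G^{(j)}A_j\omega_j$.

By Lemma 9, $A_j\prec1$, and $A_j^\top v\prec N^{-1/2}$ whenever $v\prec1$ is independent of neuron $j$. Therefore
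$$\omega_j\prec1,\qquad\xi-\xi^{(j)}\prec1,\qquad\xi_i-\xi_i^{(j)}\prec N^{-1/2}\ \text{ for each coordinate }i.$$

Consider a statistic $Y$ of one of two kinds:

- $Y=v^\top Gv'$, for deterministic unit vectors $v,v'$;
- $Y=\Psi(\xi)/N$, for a deterministic $\Psi$ with $\sup\|\nabla^2\Psi\|\prec1$ and $\nabla\Psi(0)\prec\sqrt N$.

In both cases $Y-Y^{(j)}\prec1/N$. For the first kind this follows from Eq. (8). For the second, expand around $\xi^{(j)}$ and use $\nabla\Psi(\xi^{(j)})^\top G^{(j)}A_j\prec1$. Burkholder's inequality, applied to the martingale that reveals one neuron at a time, gives
$$Y-\mathbb EY\prec N^{-1/2}.\tag{9}$$

**Step 3: The discount.** The entries of $\mathcal T(G_0^{(j)})$ are averages of bilinear forms. Lemma 9 and Step 2 therefore give
$$D_j^\top G_0^{(j)}D_j=\mathcal T(\mathbb EG_0)+O_\prec(N^{-\delta}).$$
Hence $M_j-M'\prec N^{-\delta}$ for the admissible matrix $M'=(\Delta+\mathcal T(\mathbb EG_0))^{-1}$. By Eqs. (7) and (8),
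$$I=(\lambda\Pi+J)G+\sum_jA_jM_jA_j^\top\Pi G^{(j)}.$$
Between deterministic unit vectors, replacing $M_j$ by $M'$ changes each summand by $O_\prec(N^{-1-\delta})$. Take expectations and use $\mathbb EG^{(j)}-\mathbb EG\prec1/N$. In operator norm,
$$(J+\mathcal S_+(M')\Pi)\,\mathbb EG=I+O_\prec(N^{-\delta}).$$
The upper left block gives $\mathbb EG_0=\mathcal S(M')^{-1}+O_\prec(N^{-\delta})$. So Lemma 11(c) applies with $\Xi\prec N^{-\delta}$. For deterministic unit vectors $v,v'$ we conclude that
$$M_j-M\prec N^{-\delta},\qquad v^\top(G-\bar G_+)v'\prec N^{-\delta},\qquad\mathbb E\xi-\bar\xi\prec N^{1/2-\delta}.\tag{10}$$
The middle bound also holds for $G^{(j)}$.

**Step 4: Stein's identity.** Set $\Omega'=M\mathcal T(\mathbb E\,aa^\top)M^\top$ and $\Sigma'=\bar G_+\mathcal S_+(\Omega')\bar G_+^\top$. Let $\Phi$ be a deterministic vector field of one of two kinds:

- linear, with norm at most $1$;
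- coordinatewise, with $\|\Phi_i'\|_\infty,\|\Phi_i''\|_\infty\le\Lambda$ and $\Phi(0)\prec\sqrt N$.

We claim that
$$\tfrac1N\mathbb E\,\Phi(\xi)^\top(\xi-\bar\xi)=\tfrac1N\mathbb E\operatorname{tr}\big(\nabla\Phi(\xi)\Sigma'\big)+O_\prec(N^{-\delta}).\tag{11}$$

We have $\xi-\bar\xi=\bar G_+[\mathcal S_+(M)\Pi\xi-\sum_jA_j\omega_j-\lambda\Pi\xi]$. By exchangeability of the neurons, the left side of Eq. (11) is
$$\tfrac1N\mathbb E\,\Phi(\xi)^\top\bar G_+\mathcal S_+(M)\Pi\xi-\mathbb E\,\Phi(\xi)^\top\bar G_+A_j\omega_j+O_\prec(1/N).\tag{12}$$
In the second term, substitute
$$\Phi(\xi)=\Phi(\xi^{(j)})-\nabla\Phi(\xi^{(j)})G^{(j)}A_j\omega_j+O_\prec(N^{-1/2}).$$
The remainder vanishes for linear $\Phi$. Otherwise each of its at most $(T+1)N$ coordinates is $\prec1/N$.

The zeroth-order part contributes
$$-\mathbb E\,\big[\Phi(\xi^{(j)})^\top\bar G_+A_j\big]M_j\big[A_j^\top\Pi\xi^{(j)}\big].$$
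Both brackets are $\prec1$, so replacing $M_j$ by $M$ costs $O_\prec(N^{-\delta})$. After averaging over neuron $j$, the result cancels the first term of Eq. (12) up to $O_\prec(N^{-1/2})$.

The first-order part contributes $\mathbb E\,\omega_j^\top A_j^\top HA_j\omega_j$, where $H=G^{(j)\top}\nabla\Phi(\xi^{(j)})^\top\bar G_+$ is independent of neuron $j$. Replace $A_j^\top HA_j$ by $\mathcal T_+(H)$, using Lemma 9, and replace $\omega_j$ by $MD_j^\top a^{(j)}$. Given the other neurons, this last vector has second moment
$$M\mathcal T(a^{(j)}a^{(j)\top})M^\top=\Omega'+O_\prec(N^{-1/2}),$$
by Step 2. Up to $O_\prec(N^{-\delta})$, the contribution is therefore
$$\mathbb E\operatorname{tr}\big(\Omega'\mathcal T_+(H)\big)=\tfrac1N\mathbb E\operatorname{tr}\big(\nabla\Phi(\xi^{(j)})^\top\bar G_+\mathcal S_+(\Omega')G^{(j)\top}\big).$$
The matrix $\nabla\Phi$ is deterministic or diagonal. So the trace is a sum of at most $(T+1)N$ deterministic bilinear forms in $G^{(j)}$, with coefficients $\prec1$. Eq. (10) lets us replace $G^{(j)}$ by $\bar G_+$. Replacing $\xi^{(j)}$ by $\xi$ costs $O_\prec(N^{-1/2})$. This proves Eq. (11).

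**Step 5: The noise.** For linear $\Phi$, Eqs. (10) and (11) give
$$\mathbb E\,\xi^\top H\xi=\bar\xi^\top H\bar\xi+\operatorname{tr}(H\Sigma')+O_\prec(N^{1-\delta})$$
for every deterministic $\|H\|\le1$. Take $H$ with the single nonzero block $C_{ts}$, for each pair $t,s$. This shows that $\Omega'$ solves Eq. (6) up to $O_\prec(N^{-\delta})$. By Lemma 11(b), $\Omega'-\Omega\prec N^{-\delta}$. So Eq. (11) holds with $\Sigma$ in place of $\Sigma'$.

For a coordinate $i$ of the last block, let $\psi_i(v)=\ell_i(\mu_i+v)$. With $g\sim\mathcal N(0,1)$, define
$$\Phi_i(v)=\int_0^1\mathbb E\,\psi_i'\Big(\bar\xi_i+s(v-\bar\xi_i)+\sqrt{(1-s^2)\Sigma_{ii}}\;g\Big)\,ds .$$
Set $\Phi_i=0$ on the other coordinates. Differentiating $\mathbb E\psi_i$ along the same path and integrating by parts in $g$ gives
$$(v-\bar\xi_i)\Phi_i(v)-\Sigma_{ii}\Phi_i'(v)=\psi_i(v)-\mathbb E\psi_i(\tilde\xi_i).$$
Moreover $|\Phi_i'|,|\Phi_i''|\le\Lambda$ and $|\Phi_i(0)|\le|\ell_i'(\mu_i)|+\Lambda(|\bar\xi_i|+\Sigma_{ii}^{1/2})$. So Eq. (11) applies, and
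$$\tfrac1N\textstyle\sum_i\big(\mathbb E\psi_i(\xi_i)-\mathbb E\psi_i(\tilde\xi_i)\big)\prec N^{-\delta}.$$
Eq. (9) with $\Psi(\xi)=\sum_i\psi_i(\xi_i)$ completes the proof. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 9

In case (G), $z$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt{T+\Lambda}$. Both claims are then standard.

In case (N), fix an even $q\ge2$ and a degree $d$ with $2\delta(d+1)\ge q$. Split $\sigma=\sigma_\le+\sigma_>$ into its Hermite components of degree at most $d$ and above $d$. A Lipschitz non-affine function is not a polynomial, so $\sigma_>\ne0$.

Let $X$ be any of the input sets. The second-moment matrix of $\sigma_>(Xu)$ has diagonal $\|\sigma_>\|_{L^2}^2$, and off-diagonal entries at most $N^{-2}$ times that. Its eigenvalues thus lie between two positive constants. Different degrees are orthogonal, so $\|K_t^{-1}\|=O(1)$.

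For a unit vector $v$, the high-degree part of $v^\top z_*$ has $L^2$ norm at most $\|K_\perp\|^{1/2}$. The triangle inequality then gives
$$\|K_T^{-1}K_{T*}\|=O(1+\|K_\perp\|^{1/2}).\tag{13}$$

**Linear forms.** The low-degree part of $v^\top z_t$ or $v^\top z_*$ is a Gaussian polynomial of degree at most $d$. By hypercontractivity, its $L^q$ norm is at most $(q-1)^{d/2}$ times its $L^2$ norm. For the high-degree part, the bounds above reduce the claim to
$$\mathbb E\Big(\sum_iv_i\,\sigma_>(u^\top x_i)\Big)^q=O(1)$$
for one input set and a unit vector $v$.

Expand the power. Tuples in which every index repeats contribute $O(1)$ in total, since $\sum_i|v_i|^m\le1$ for $m\ge2$.

Suppose instead that an index $i$ occurs once. The projection of $x_i$ onto the span of the other inputs in the tuple has norm $\varrho=O(N^{-2\delta})$. Given their preactivations, the conditional expectation of $\sigma_>(u^\top x_i)$ has $L^2$ norm at most $\varrho^{d+1}\|\sigma\|_{L^2}$. By Cauchy–Schwarz and Hölder, the tuple's expectation is $O(N^{-q})$. The coefficients sum in absolute value to at most $N^{q/2}$, which proves the first claim.

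**Quadratic forms.** Since $\|X\|^2\le2N^{1-2\delta}$, the map $u\mapsto z$ has Lipschitz constant $\prec N^{1/2-\delta}$. Also $z\prec\sqrt N$, so $\nabla_u(z^\top Hz)\prec N^{1-\delta}$. The Gaussian Poincaré inequality $\|Y-\mathbb EY\|_{L^q}\le C\sqrt q\,\|\nabla Y\|_{L^q}$ gives the second claim. ∎

*Remark.* Predict every entry of $\varphi(X_*)$ by the average entry of $\varphi(X_T)$. The residual is centered, and its covariance dominates $K_\perp$. The Poincaré inequality gives $\|K_\perp\|=O(\|X_*\|^2+\|X_T\|^2n_*/n_T)$. With Eq. (13) and $\|K_t^{-1}\|=O(1)$, this justifies the choice $\Lambda=O(T)$ after Theorem 5.

### B.2 Proof of Lemma 10

We use the matrix Chernoff bounds (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $m_-I\preceq\mathbb EY\preceq m_+I$. Then
$$\Pr[\lambda_{\min}(Y)\le m_-/2]\le de^{-m_-/(8L)},\qquad\Pr[\|Y\|\ge s]\le d\,2^{-s/L}\quad(s\ge6m_+).$$
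By Lemma 9, the columns of $Z_t$ and $Z_*$ are $\prec1$. Truncating them and applying the upper tail bounds the norms on an overwhelming event. Off that event we use the Frobenius norm. Thus $Z_t,Z_*\prec1$.

For the lower bound, fix a task, drop its index, and assume $\varepsilon<\delta/2$. Set
$$N_1=\lceil(1-\beta_0/2)N\rceil,\qquad H=\tfrac1N\sum_{j\le N_1}z_jz_j^\top,\qquad\theta=N^{-\delta/2},\qquad m=\tfrac1N\operatorname{tr}(H+\theta)^{-1}.$$
Let $q_j=z_j^\top(H^{(j)}+\theta)^{-1}z_j/N$, where $H^{(j)}$ omits the $j$th term. Since $H^{(j)}\preceq H$, Lemma 9 shows that overwhelmingly $q_j\ge m-1$ for all $j\le N_1$. The Sherman–Morrison formula gives
$$n\ge\operatorname{tr}H(H+\theta)^{-1}=\sum_{j\le N_1}\frac{q_j}{1+q_j}\ge N_1\Big(1-\frac1m\Big),$$
so $m\le2/\beta_0$. Let $\mathcal V$ be the span of the eigenvectors of $H$ with eigenvalue at most $N^{-\varepsilon}$. It follows that $\dim\mathcal V\le4N^{1-\varepsilon}/\beta_0$.

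Let $Z'$ consist of the columns $N_1<j<N$. There are at least $\beta_0N/3$ of them, and they are independent of $\mathcal V$. Overwhelmingly, their projections onto $\mathcal V$ have squared norms at most $N^{-\varepsilon/2}$. Truncation at this level changes their second moments negligibly. The lower Chernoff bound then gives $\|Z'^\top v\|^2\ge\beta_0\|v\|^2/8$ for all $v\in\mathcal V$.

Split a unit vector as $v=v_{\mathcal V}+v_\perp$. Let $s=\|Z^\top v\|$, computed without the last column. Then
$$\|v_\perp\|\le N^{\varepsilon/2}s,\qquad\sqrt{\beta_0/8}\,\|v_{\mathcal V}\|\le s+\|Z\|\,\|v_\perp\|.$$
Since $\|Z\|\le N^{\varepsilon/4}$ overwhelmingly, we get $s\ge N^{-\varepsilon}$. By exchangeability, any other column could have been deleted instead. ∎

### B.3 Proof of Lemma 11

**(a)** The diagonal of Eq. (2) reads $1/M_{tt}=1+n_t/(NM_{tt})$, so $M_{tt}=\beta_t$. Consider the map $Y\mapsto(\Delta+\mathcal T(\mathcal S(Y)^{-1}))^{-1}$ on lower triangular matrices with this diagonal. It preserves the diagonal. By triangular inversion, it acts on an entry with $t>s$ as
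$$Y_{ts}\mapsto\tau_{ts}Y_{ts}+(\text{a polynomial in entries closer to the diagonal}),$$
where $\tau_{ts}=\|C_{ts}\|_F^2/N\le1-\beta_0$. By induction on $t-s$, there is a unique fixed point $M$, and the iterates converge to it.

Start the iteration at $\operatorname{diag}(\beta_t)$. The map preserves positive definiteness of the symmetric part. In the limit, $\Gamma=\mathcal T(\bar G)$ therefore has $\operatorname{Re}\Gamma\succeq0$. This matrix is triangular with diagonal entries at most $1/\beta_0$. The $2\times2$ minors of $\operatorname{Re}\Gamma$ then bound all its entries by $2/\beta_0$. Thus $M$ is admissible.

**(b)** Taking symmetric parts in Eq. (2) gives
$$\operatorname{Re}M=M(\operatorname{Re}\Delta)M^\top+\mathcal A(\operatorname{Re}M).$$
The first term on the right is at least $\theta I$, with $1/\theta\prec1$. Let $P=\|M\|/\theta\prec1$. Then $\mathcal A(\operatorname{Re}M)\preceq(1-1/P)\operatorname{Re}M$ and $I\preceq\operatorname{Re}M/\theta$. Since $\mathcal A$ is a positive map,
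$$\|\mathcal A^k(I)\|\le P(1-1/P)^k.$$
Now $\mathcal A(Y)=\mathbb E[UYU^\top]$ for $U=\sqrt N\,MD^\top\bar GD'$, where $D'$ is an independent copy of $D$. Cauchy–Schwarz gives $\|\mathcal A^k(Y)\|\le\|Y\|\,\|\mathcal A^k(I)\|$. Summing over $k$ proves the claim.

**(c)** We may assume $\|\Xi\|\le1/(4T^2)$, since otherwise the claim follows from $M,M'\prec1$. Let $G'=\mathcal S(M')^{-1}$ and $U'=\sqrt N\,D'^\top G'DM'$. Two resolvent identities give
$$M-M'=M\Xi M'+\mathcal B(M-M'),\qquad\mathcal B(Y)\triangleq\mathbb E[UYU'].$$
With $\mathcal A'(Y)=\mathbb E[U'^\top YU']$, we also have
$$\operatorname{Re}M'=M'^\top\operatorname{Re}(\Delta+\Xi)M'+\mathcal A'(\operatorname{Re}M').$$
As in (b), $\sum_k\|\mathcal A'^k(I)\|\prec1$. Write $\mathcal B^k$ using $k$ independent copies of $(U,U')$. Cauchy–Schwarz gives
$$\|\mathcal B^k(Y)\|\le\|Y\|\,\|\mathcal A^k(I)\|^{1/2}\|\mathcal A'^k(I)\|^{1/2}.$$
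Hence $M-M'=\sum_k\mathcal B^k(M\Xi M')\prec\|\Xi\|$. ∎

## C Deriving the Corollaries

### C.1 Proof of Corollary 6

The $(2,1)$ entry of Eq. (2) gives $M_{21}=\beta_1\beta_2+\tau M_{21}$, so $R=\beta_2/(1-\tau)$.

Let $E_th=K_t^{-1/2}h(X_t)$ and $\hat\eta_t=K_t^{-1/2}\eta_t(X_t)$. Then $E_tE_s^*=C_{ts}$ and $\mathbb E\,\hat\eta_t\hat\eta_s^\top=\Omega_{ts}C_{ts}$. Eq. (3) becomes
$$h_1=E_1^*(\hat y_1-\hat\eta_1),\qquad h_2=R(I-E_2^*E_2)h_1+E_2^*(\hat y_2-\hat\eta_2).$$
The two parts of $h_2$ are orthogonal, and $\mathbb E\|(I-E_2^*E_2)h_1\|_k^2=NV$. Eq. (4) therefore reads
$$\Omega_{11}=\frac{\|\hat y_1\|^2+n_1\Omega_{11}}N,\qquad\Omega_{12}=RV+\frac{\hat y_1^\top C_{12}\hat y_2}N+\tau\Omega_{12},\qquad\Omega_{22}=R^2V+\frac{\|\hat y_2\|^2+n_2\Omega_{22}}N.$$
These give the stated values. Finally,
$$K_1^{-1/2}\tilde f_2(X_1)=RQ(\hat y_1-\hat\eta_1)+C_{12}\hat y_2+e,\qquad e=K_1^{-1/2}\eta_2(X_1)-C_{12}\hat\eta_2 .$$
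Here $\mathbb E\,ee^\top=\Omega_{22}Q$ and $\mathbb E\,e\hat\eta_1^\top=\Omega_{12}Q$. Add squared bias and variance, and apply Theorem 5. ∎

### C.2 The kernel of permuted tasks

Let $v_1,\dots,v_m$ be the columns of $X^{\rm perm}$. For $t\ne s$,
$$X_tX_s^\top=(1-\alpha)I+\alpha\sum_jv_jv_{\pi(j)}^\top,$$
where $\pi$ is a uniform permutation.

We use Corollary 10.3 of Mackey et al. (2014). Suppose Hermitian $d\times d$ matrices $B_{jk}$, $j,k\le m$, sum to zero and have norm at most $L$. With $\varsigma^2=\|\sum_{j,k}B_{jk}^2\|/m$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_jB_{j\pi(j)}\Big)\ge s\Big]\le d\exp\Big(\frac{-s^2}{12\varsigma^2+4\sqrt2Ls}\Big).$$
For the Hermitian dilations of $v_jv_k^\top$, we have $L\le n^{-c}$ and $\varsigma^2=n/m\le n^{-c}$. So $\|X_tX_s^\top-(1-\alpha)I\|\to0$ in probability.

The block $K_{ts}$ is $\kappa$ applied entrywise to $X_tX_s^\top$, a matrix of norm at most $1$. The power series of $\kappa$ has nonnegative coefficients, with $\kappa(0)=0$, $\kappa(1)=1$ and $\kappa'(1)=\mathbb E\sigma'(g)^2<\infty$. The operator norm is submultiplicative under entrywise products. Hence $K_t=I$ and
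$$\|C_{ts}-\rho I\|\le\kappa'(1)\,\|X_tX_s^\top-(1-\alpha)I\|\to0 .$$

Apply Theorem 5 conditionally on the permutations, using case (G) if $\sigma$ is linear. At fixed $T$, the discounted learner's forgetting is Lipschitz in the blocks $C_{ts}$, uniformly in $N$. This follows from the recursion in Lemma 11(a) and the bound in Lemma 11(b). So $F_T$ exists and is obtained by setting $C_{ts}=\rho I$ for $t\ne s$.

### C.3 Proof of Corollary 7

Let $q=1-\rho^2$ and $d=1-\gamma\rho^2$, so that $d\ge\beta$ and $q\le r\le1$. In Corollary 6,
$$R=\frac\beta d,\quad\Omega_{11}=\frac\gamma\beta,\quad V=\frac{\gamma q}\beta,\quad\Omega_{12}=\frac{\gamma(r+\rho)}d,\quad\Omega_{22}=\frac{\gamma r}d+\frac\gamma\beta .$$
Substituting gives
$$F_2=(\beta r+\rho-1)^2+\gamma q/\beta+\gamma r^2(1+\beta-2\beta\rho-2\beta r),\tag{14}$$
which rearranges to the stated formula.

**Part 1.** Let $e=1-2\rho$ and $e_+=\max(e,0)$. From $\partial_\gamma r=r\rho^2/d$ and $\partial_\gamma b=-r^2$, we get
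$$\partial_\gamma F_2=\frac q{\beta^2}-r^2W,\qquad W=4b+2\gamma(e-r^2)+\frac{2\gamma\rho^2}d(2b+\gamma e).$$
Since $b$ decreases in $\gamma$, we have $b\le\rho(1-\rho)\le\frac14$. Since $r^2\ge1-2\rho^2$, we have $e-r^2\le-2\rho(1-\rho)$. Thus $W\le\beta+\gamma\rho^2(1+2e_+)/d$. For $\rho<1$ this gives
$$qW\le\beta+\gamma\rho^2(1+2e_+)<1.$$
As $r^2\le q^2/\beta^2$, it follows that $\partial_\gamma F_2>0$. At $\gamma=0$ the formula equals $\rho^2(1-\rho)^2$.

**Part 2.** Regard Eq. (14) as a function of $\rho$ and $r$. For $\gamma\ge3\beta$,
$$\partial_\rho F_2=2b-2\rho\gamma/\beta-2\gamma\beta r^2\le-2\gamma-4\rho,$$
$$\partial_rF_2=2\beta b+2\gamma r(1+\beta-2\beta\rho-3\beta r)\ge-2\beta .$$
Also $dr/d\rho=-2\rho\beta/d^2\in[-2\rho/\beta,0]$. The total derivative in $\rho$ is therefore at most $-2\gamma$.

**Part 3.** We have $F_2(1,\gamma)=0$ and $F_2(0,\gamma)=\gamma/\beta+2\gamma^2$. At $\rho=\frac12$ and $\gamma\le\frac1{16}$, we have $b\ge\frac3{14}$ and $r\le\frac{16}{21}$. Hence
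$$F_2(\tfrac12,\gamma)-F_2(0,\gamma)=b(b-2\gamma r^2)-\frac\gamma{4\beta}-2\gamma^2\ge\frac3{14}\Big(\frac3{14}-\frac{32}{441}\Big)-\frac1{60}-\frac1{128}>0.\qquad∎$$

### C.4 Proof of Corollary 8

For a $T\times T$ matrix $Y$, write $Y^\circ=(1-\rho)\operatorname{diag}(Y)+\rho Y$. Let $H=(M^\circ)^{-1}$ and $\bar a=H\mathbf 1$. Eqs. (2) and (6) become
$$M^{-1}=\Delta+\gamma H^\circ,\qquad\Omega=\gamma MW^\circ M^\top,\qquad W=\bar a\bar a^\top+H\Omega^\circ H^\top.\tag{15}$$

**Full permutations ($\rho=0$).** Here $M_{ts}=\beta^{t-s+1}$ and $H=I/\beta$. Eq. (15) gives $\Omega_{tt}=\beta^2\Omega_{t-1,t-1}+\gamma(1+\Omega_{tt})$, so $\Omega_{tt}=(1-\beta^t)/\beta$. With $R=\beta^{T-1}$, it also gives $\Omega_{T1}=R\Omega_{11}$. Since $\tilde f_T(X_1)=R(y-\eta_1(X_1))+\eta_T(X_1)$,
$$F_T=(1-R)^2+\Omega_{TT}-R^2\Omega_{11}\to(1-e^{-\nu})^2+(1-e^{-\nu}).$$

**Partial permutations ($\rho>0$).** Identify lower triangular Toeplitz matrices with power series in $\zeta$, so that $\Delta=1-\zeta$. In the Banach algebra of series with absolutely summable coefficients, consider
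$$(1-\rho U)(1-\gamma\rho U)=(1-\rho)(1-\gamma\rho-\beta\zeta)\,U.\tag{16}$$
At $\gamma=0$ the solution is $U_0=1/(1-(1-\rho)\zeta)$. There the derivative in $U$ is multiplication by $-1/U_0$, which is invertible because $\rho>0$. The implicit function theorem gives a solution $U=U_0+O(\gamma)$ in the $\ell^1$ norm. Its constant term is $1$, since the other root at $\zeta=0$ is $1/(\gamma\rho^2)$.

Let $\chi=\gamma(1-\rho)/\beta$, and define
$$M=\frac{1-\gamma\rho U}{1+\chi-\zeta},\qquad H=\frac UM .$$
Then $M$ has constant term $\beta$, and $1/M=1-\zeta+\chi+\gamma\rho H$. Eq. (16) says that $H((1-\rho)\beta+\rho M)=1$. So these series solve the first equation in (15), and by uniqueness they give its solution. Moreover $H=(1-\zeta)U_0+O(\gamma)$ in $\ell^1$. Uniformly in $t\ge s$,
$$M_{ts}=(1+\chi)^{-(t-s+1)}+O(\gamma),\qquad\bar a_t=(1-\rho)^{t-1}+O(\gamma).$$

To bound the noise, let $v_t=\max_{s\le t}\Omega_{ss}$. Since $MH=U$ and $\Omega\succeq0$,
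$$W_{ss}\le\bar a_s^2+\|H\|_{\ell^1}^2v_s,\qquad(MWM^\top)_{tt}\le\|U\|_{\ell^1}^2(1+v_t).$$
Also $\sum_{s\le T}\bar a_s^2=O(1)$. Eq. (15) then gives $v_t\le C\gamma(1+\sum_{s\le t}v_s)$, with $C$ depending only on $\rho$ and $\nu$. As $\gamma T$ is bounded, the discrete Grönwall inequality yields $v_T=O(\gamma)$.

Finally, $y=\tilde f_T(X_T)$, so
$$\tilde f_T(X_1)-y=(1-\rho)(M_{T1}a_1-\beta a_T)+\eta_T(X_1)-\eta_T(X_T).$$
Each coordinate has variance $O(v_T)\to0$. The mean is $(1-\rho)(M_{T1}\bar a_1-\beta\bar a_T)\,y$, and its scalar factor tends to $(1-\rho)e^{-(1-\rho)\nu}$. Squaring gives the claim. ∎
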